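\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\F}{\mathbb{F}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\checks}{\stackrel{?}{=}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Linear Time Preconditioner and Linear Time Certificates for Sparse Matrices over Every Finite Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dumas, Kaltofen, Thom\'e and Villard gave a linear time preconditioner that makes the characteristic polynomial of every non-singular matrix irreducible, as long as its two parameters remain indeterminates. We ask whether a linear time preconditioner can give irreducibility over the ground field itself, for an arbitrary finite field $\F_q$. We show that it can even imitate a dense random matrix. We construct a random $n\times n$ matrix $P$, applied in $O(n)$ field operations, such that for every non-singular $A$ the similarity class of $AP$ is within statistical distance $n^{-c}$ of that of a uniformly random matrix. Here $c$ is any fixed constant. In particular the characteristic polynomial is irreducible with probability $\Omega(1/n)$, the best possible order.

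We deduce that, over every finite field, the determinant (Las Vegas) and the rank (Monte Carlo, constant error) of a black box matrix cost $O(n)$ matrix-vector products and $O(n^2)$ other operations, with no logarithmic factor. We also give interactive certificates with constant error for the determinant and the minimal polynomial. They take $O(1+\log_q n)$ rounds, exchange $O(n)$ elements of $\F_q$, and are verified with $O(1)$ products and $O(n)$ operations in $\F_q$.
\end{abstract}

\section{Introduction}

Let $\F=\F_q$ be a finite field and let $A\in\F^{n\times n}$, $n\ge2$, be given by a procedure that multiplies it by a vector in $\mu(A)$ operations. We write $c^A$ and $f^A$ for its characteristic and minimal polynomials, and $f_u^{A,v}$ for the minimal generator of the sequence $(u^TA^iv)_{i\ge0}$. Wiedemann's algorithm~\cite{Wie86} finds $f_u^{A,v}$ with $2n$ products and $O(n^2)$ other operations. When this generator has degree $n$, it equals $c^A$ and gives the determinant. For that to happen $A$ must be \emph{cyclic}, that is, $f^A=c^A$. One therefore first multiplies $A$ by a random \emph{preconditioner}.

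Dumas, Kaltofen, Thom\'e and Villard~\cite{DKTV16} introduced a preconditioner $\Gamma(\sigma,\tau)$ with $2n$ non-zero entries such that $c^{A\Gamma(\sigma,\tau)}$ is irreducible over $\F(\sigma,\tau)$ for every non-singular $A$. They used it in a certificate for the determinant that is verified in linear time when $q=\Omega(n^2)$. As they note, irreducibility may be lost once $\sigma$ and $\tau$ receive values. Over a small field even cyclicity can be lost for all values. This suggests a question.
\begin{quote}
\emph{Is there a linear time preconditioner that makes the characteristic polynomial irreducible over $\F$ itself, whatever the finite field $\F$?}
\end{quote}
A dense uniformly random multiplier succeeds with probability $\Theta(1/n)$, and no preconditioner chosen independently of $A$ can guarantee more than $1/n$. Our main result, Theorem~\ref{thm:main}, is that a linear time preconditioner does as well as the dense one, for irreducibility and for every other property of the similarity class, up to an error $n^{-c}$. For a singular $A$ the same holds for the restriction of the preconditioned matrix to the range of $A$.

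Two approaches to small fields have been used so far. The first moves to an extension of degree $\Theta(\log_q n)$, where Toeplitz, diagonal or $\Gamma$ preconditioners work~\cite{Wie86,KS91,CEKSTV02,DKTV16}. It multiplies the number of products over $\F$ by that degree. The second stays in $\F$ and uses sparse random matrices, with of the order of $n\log n$ entries or more for fixed $q$~\cite{Wie86,CEKSTV02,Ebe16a}. To our knowledge, no linear time preconditioner was known to give cyclicity with constant probability over a fixed finite field, and the proven bounds for the determinant and the rank exceeded $O(n\mu(A)+n^2)$ there. We remove this overhead. In another direction, trapdoored matrices~\cite{VZ25} imitate random matrices under cryptographic assumptions. Our statement is unconditional, but concerns only the similarity class.

In an \emph{interactive certificate}, a Prover, Peggy, helps a Verifier, Victor, to obtain a result faster than he could compute it. We say that it has \emph{error} $\delta$ if Victor returns the correct result with probability at least $1-\delta$ when Peggy is honest (completeness), and returns a wrong result with probability at most $\delta$ whatever she does (soundness). Over a fixed small field, the certificates for the determinant compare as follows.
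\begin{itemize}
\item The certificate of~\cite{DKTV16} works in an extension. It has a constant number of rounds, but the communication and the work of both parties acquire logarithmic factors. See~\cite{Ebe16b} for related protocols.
\item The certificate of~\cite{DKLP20} has linear communication and verification time over any field. It needs a linear number of rounds, and Peggy must perform a Gaussian elimination.
\item Ours has linear communication and verification time, and Peggy's expected cost is $O(n\mu(A)+n^2)$. It needs $O(\log n)$ rounds.
\end{itemize}

The parts from which the preconditioner is built are known. Its first term is essentially the linear time hash function of Ishai, Kushilevitz, Ostrovsky and Sahai~\cite{IKOS08}, in the linear form of Druk and Ishai~\cite{DI14}. Those works study the image of one vector, which does not control eigenvalues of large degree over $\F$. The use of low rank perturbations to remove invariant factors is due to Villard~\cite{Vil00}; Eberly~\cite{Ebe16b} uses them over small fields. What we add is a bound on the multiplicities of all eigenvalues at once (Lemmas~\ref{lem:first} and~\ref{lem:second}), and a proof that a low rank perturbation randomizes the whole similarity class (Lemma~\ref{lem:third}).

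We count operations in $\F$, and the implied constants never depend on $q$. Like a sparse matrix, our procedures use tables of indices. The tables that depend on $n$ alone are regarded as part of the program; they can be built in $n(\log n)^{O(1)}$ bit operations. Our constants are large and we make no claim of practical efficiency.

Section~\ref{sec:gamma} shows the limits of $\Gamma$. Section~\ref{sec:def} defines the new preconditioner, and Sections~\ref{sec:inv} and~\ref{sec:class} analyze it. The algorithms are in Section~\ref{sec:algo} and the certificates in Section~\ref{sec:cert}.

\section{Gamma preconditioning over a finite field}\label{sec:gamma}

Let $\iota(B)$ be the number of non-trivial invariant factors of $B\in\F^{r\times r}$. It is the largest dimension of an eigenspace of $B$ over the algebraic closure $\overline\F$. It is also the least number of generators of $\F^r$ as an $\F[\lambda]$-module, with $\lambda$ acting as $B$. We shall often use
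\begin{equation}\label{eq:GL}
|\GL_r(\F)|/q^{r^2}=\prod_{i=1}^r(1-q^{-i})>1/4 .
\end{equation}
The matrix $\Gamma(s,t)$ of~\cite{DKTV16} has $t$ on the diagonal, $-1$ on the superdiagonal and $s$ in the lower left corner. Its determinant is $t^n+s$.

\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item If some prime factor of $n$ does not divide $q-1$, then $c^{\Gamma(s,t)}$ is reducible for all $s,t\in\F$.
\item If $n\ge3q$, there is a non-singular $A$ with $\iota(A\Gamma(s,t))\ge\lfloor n/q\rfloor-1\ge2$ for all $s,t\in\F$.
\item For every random matrix $P\in\F^{n\times n}$, there is a non-singular $A$ such that $c^{AP}$ is irreducible with probability at most $1/n$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $p$ is such a prime, then $-s=a^p$ for some $a\in\F$, and $(t-\lambda)^{n/p}-a$ divides $c^{\Gamma(s,t)}=\pm((t-\lambda)^n+s)$.

For the second claim, let $A^{-1}$ be block diagonal, with one block of size at least $\lfloor n/q\rfloor$ for each $t\in\F$. That block is $\Gamma(s_t,t)$, with $s_t$ chosen to make it non-singular. The matrices $A^{-1}$ and $\Gamma(s,t)$ agree in all columns through this block, except possibly the first. The corresponding unit vectors are fixed by $A\Gamma(s,t)$.

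For the third claim, take $A$ uniform in $\GL_n(\F)$. For a fixed $P$, the matrix $AP$ is either singular or uniform in $\GL_n(\F)$. There are at most $(q^n-1)/n$ monic irreducible polynomials of degree $n$. Each belongs to a single similarity class, of size $|\GL_n(\F)|/(q^n-1)$. So the bound holds on average over $A$.
\end{proof}

\section{A linear time preconditioner}\label{sec:def}

We need two classical constructions. The first is Spielman's code~\cite{Spi96} followed by the amplification of~\cite{ABNNR92}. We include the proof to show that the constants do not depend on the field.

\begin{lemma}\label{lem:code}
There are an absolute constant $w$ and explicit matrices $E_1,\dots,E_N\in\F^{w\times n}$, with $N=O(n)$ a power of two, such that for every $x\ne0$ we have $E_ix=0$ for at most $N/8$ indices $i$. The maps $x\mapsto(E_ix)_i$ and $(y_i)_i\mapsto\sum_iE_i^Ty_i$ cost $O(n)$ operations.
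\end{lemma}

\begin{proof}
By~\cite{CRVW02} there are constants $\Delta\ge4$ and $\alpha>0$ such that, for each power of two $\nu>1/\alpha$, there is an explicit bipartite graph with the following properties. It has $\nu$ left vertices of degree $\Delta$ and $\nu/2$ right vertices, and every set $J$ of at most $\alpha\nu$ left vertices has at least $\frac34\Delta|J|$ neighbors. At least $\Delta|J|/2\ge2|J|$ of these neighbors then receive exactly one edge from $J$. So, over any field, the adjacency matrix $H_\nu$ at least doubles the Hamming weight of every vector of weight at most $\alpha\nu$.

Define $C_\nu:\F^\nu\to\F^{4\nu}$ by padding with zeros if $\nu\le1/\alpha$, and otherwise by
\[
C_\nu x=(x,\;y,\;H_{2\nu}y),\qquad y=C_{\nu/2}H_\nu x .
\]
Both $C_\nu$ and its transpose cost $O(\nu)$ additions. By induction, $C_\nu x$ has weight at least $\alpha\nu$ when $x\ne0$. Indeed, suppose that $x$ and $y$ both have smaller weight. Then $H_\nu x\ne0$, so $y$ has weight at least $\alpha\nu/2$, and $H_{2\nu}y$ has weight at least $\alpha\nu$.

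Let $\nu$ be the least power of $4$ with $\nu\ge n$, pad $x$ with zeros, and put $N=4\nu$. By the expander mixing lemma, a fixed power of the Gabber--Galil graph~\cite{GG81} on $N$ vertices has an edge between any set of at least $\alpha N/4$ vertices and any set of more than $N/8$ vertices. Let $w$ be its degree, and let $E_ix$ list the coordinates of $C_\nu x$ at the neighbors of $i$.
\end{proof}

The second is Lupanov's table method~\cite{Lup56}.

\begin{lemma}\label{lem:table}
If $W\in\F^{m\times k}$ and $k=O(1+\log_q m)$, then $W$ and $W^T$ can be applied to a vector in $O(m)$ operations, once the rows of $W$ have been read.
\end{lemma}

\begin{proof}
Split $W$ into $O(1)$ groups of at most $t=\max(1,\lfloor\log_q m\rfloor)$ columns, and consider one group. If $t=1$, multiply directly. Otherwise $q^t\le m$. To apply the group, tabulate all $q^t$ linear combinations of its inputs, adding one input at a time, and let each row select its value. To apply the transpose, first add up the inputs whose rows are equal. This gives a table indexed by $\F^t$. Compute the last output from the table, sum the table over its last index, and repeat. Both procedures cost $O(m+q^t+q^{t-1}+\cdots)=O(m)$.
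\end{proof}

A \emph{sample of length $p$} is a random vector $\sum_{l=1}^pE_{i_l}^Ty_l\in\F^n$, where the indices $i_l$ and the vectors $y_l\in\F^w$ are uniform and independent.

\begin{definition}\label{def:P}
For $0<\epsilon\le1/2$, put
\[
\ell=\lceil\log_q(32/\epsilon)\rceil,\quad k_2=1+\lceil\log_qn\rceil,\quad k_3=2\ell+2,\quad p=\lceil\log_8(4nk_2/\epsilon)\rceil .
\]
Choose independently uniform matrices $D_1,\dots,D_N\in\F^{w\times w}$, samples $a_j,b_j$ of length $p$, and uniform matrices $U,V\in\F^{n\times k_3}$. The preconditioner is
\[
P=P_1+P_2+P_3,\qquad P_1=\sum_{i=1}^NE_i^TD_iE_i,\quad P_2=\sum_{j=1}^{k_2}a_jb_j^T,\quad P_3=VU^T .
\]
\end{definition}

The \emph{statistical distance} between two distributions is the largest difference between the probabilities that they give to an event.

\begin{theorem}\label{thm:main}
Fix $c\ge1$. Let $\F=\F_q$ be any finite field, $n\ge2$ and $n^{-c}\le\epsilon\le1/2$.
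\begin{enumerate}
\item The matrix $P$ is applied to a vector in $O(n)$ operations. It is determined by $O(n(1+\log_q(1/\epsilon)))$ random elements of $\F$ and $O(\log^3n)$ random bits. The constants depend only on $c$.
\item For every $A\in\F^{n\times n}$ of rank $r\ge1$, the similarity class of the restriction of $AP$ to the range of $A$ is within statistical distance $\epsilon$ of the similarity class of a uniform matrix in $\F^{r\times r}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of the first part]
Compute all $E_ix$. From them, $O(N+k_2p)$ operations give vectors $y_i$ with $(P_1+P_2)x=\sum_iE_i^Ty_i$, and $k_2p=O(\log^2n)$. Since $k_3=O(1+\log_qn)$, Lemma~\ref{lem:table} applies to $U$ and $V$. The random bits are those of the $2k_2p$ indices in the samples.
\end{proof}

The second part takes three steps. The term $P_1$ brings the number of invariant factors down to $O(1+\log_q(n/\epsilon))$. The term $P_2$ brings it down to $\ell+1$. The term $P_3$ then randomizes the class.

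\section{The number of invariant factors}\label{sec:inv}

Write $A=XY^T$ with $X,Y\in\F^{n\times r}$ of rank $r$. Since $APX=X(Y^TPX)$, the restriction in Theorem~\ref{thm:main} has matrix $Y^TPX$.

Call a random vector \emph{$\eta$-spread} if, for every $j$, it lies in any given subspace of codimension $j$ with probability at most $q^{-j}+\eta$. Surjective linear maps, such as $X^T$ and $Y^T$, preserve this property. The next lemma follows the construction of small bias spaces by Naor and Naor~\cite{NN93}.

\begin{lemma}\label{lem:spread}
A sample of length $p$ is $8^{-p}$-spread.
\end{lemma}

\begin{proof}
Write the subspace as $W^\perp$ with $\dim W=j$, and the sample as $E^Ty$, where $E$ stacks $E_{i_1},\dots,E_{i_p}$. For fixed indices,
\[
\Prob_y(E^Ty\in W^\perp)=q^{-\dim EW}=\Prob_{x\in W}(Ex=0).
\]
Now average over the indices. The vector $x=0$ contributes $q^{-j}$. Every other $x$ satisfies $Ex=0$ with probability at most $8^{-p}$, by Lemma~\ref{lem:code}.
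\end{proof}

Let $\col M$ denote the column space of $M$ over $\overline\F$.

\begin{lemma}\label{lem:rankone}
Let $M$ be a square matrix over $\overline\F$ and let $M_t=M+tab^T$.
\begin{enumerate}
\item If $a\notin\col M$ and $b\notin\col M^T$, then $\rank M_t=\rank M+1$ for all $t\ne0$.
\item The inequality $\rank M_t<\rank M$ holds for at most one $t$, and only if $a\in\col M$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case $\ker M_t=\ker M\cap b^\perp$, a hyperplane of $\ker M$. For the second claim, take a non-zero minor of $M$ of maximal size. The same minor of $M_t$ has degree at most one in $t$, so it has at most one root. If the rank drops, the inclusion $\col M\subseteq\col M_t+\overline\F a$ is an equality by dimension, so $a\in\col M$.
\end{proof}

There are exponentially many possible eigenvalues, so a bound of the form $q^{-j}$ for each of them would be of no use. We compare consecutive multiplicities instead, and then use that a matrix has at most $n$ eigenvalues.

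\begin{lemma}\label{lem:first}
For every integer $s\ge2$, $\Prob\bigl(\iota(Y^TP_1X)>s\bigr)\le nq^{2-s}$.
\end{lemma}

\begin{proof}
Fix $\alpha\in\overline\F$. Let $M=Y^TP_1X-\alpha I$, and let $p_j(\alpha)$ be the probability that $M$ has corank $j$. We claim that
\begin{equation}\label{eq:ratio}
p_{j+1}(\alpha)\le p_j(\alpha)/q\qquad\text{for }j\ge3 .
\end{equation}
Choose an index $i$, vectors $y,y'\in\F^w$ and $t\in\F\setminus\{0\}$, uniformly and independently, and replace $D_i$ by $D_i+tyy'^T$. This changes $M$ into
\[
M'=M+tab^T,\qquad a=Y^TE_i^Ty,\quad b=X^TE_i^Ty' .
\]
The tuple $(D_1,\dots,D_N)$ is uniform on a finite abelian group. The increment is independent of it and has the same distribution as its opposite. Hence $(M,M')$ and $(M',M)$ have the same distribution. In particular, the pairs of coranks $(j+1,j)$ and $(j,j+1)$ are equally likely.

Fix $M$ of corank at least $3$. The $\F$-space $\col M\cap\F^r$ has codimension at least $3$, because vectors independent over $\F$ remain independent over $\overline\F$. By Lemma~\ref{lem:spread}, $a\in\col M$ with probability at most $q^{-3}+1/8\le1/4$. The same bound holds for $b\in\col M^T$. By Lemma~\ref{lem:rankone}, the corank decreases by one with probability at least $1/2$, and increases with probability at most $1/(4(q-1))$. Therefore
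\[
\frac{p_{j+1}(\alpha)}2\le\frac{p_j(\alpha)}{4(q-1)},
\]
and~\eqref{eq:ratio} follows from $2(q-1)\ge q$.

The sum $\sum_\alpha p_3(\alpha)$ is the expected number of eigenspaces of dimension $3$, so it is at most $n/3$. Thus
\[
\sum_\alpha\sum_{j>s}p_j(\alpha)\le\frac n3\sum_{j>s}q^{3-j}\le nq^{2-s}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:second}
Let $B\in\F^{r\times r}$ satisfy $\iota(B)\le s$, where $s\ge3$, and let $a,b\in\F^r$ be $\eta$-spread. Then $\iota(B+ab^T)\le s-1$, except with probability at most $4q^{2-s}+2r\eta$.
\end{lemma}

\begin{proof}
The dimension of an eigenspace grows by at most one. So it suffices that every eigenspace of dimension at least $s-1$ shrinks. Let $\alpha$ be an eigenvalue with such an eigenspace, and let $d$ be its degree over $\F$. A vector of $\F^r$ in $\col(B-\alpha I)$ is orthogonal to the left eigenspace of $\alpha$, hence to the left eigenspaces of all $d$ conjugates of $\alpha$. Such vectors form a subspace of codimension at least $(s-1)d$. The same holds for $B^T$. By Lemma~\ref{lem:rankone}, the eigenspace fails to shrink with probability at most $2(q^{-(s-1)d}+\eta)$.

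Conjugate eigenvalues behave alike. There are at most $r$ classes of conjugates to consider, and at most $q^d$ of them have degree $d$. The total probability is at most $2\sum_{d\ge1}q^{(2-s)d}+2r\eta\le4q^{2-s}+2r\eta$.
\end{proof}

\section{The similarity class}\label{sec:class}

A perturbation of rank less than $\iota(B)$ leaves some eigenvalue of $B$ in place. We show that a random perturbation of slightly larger rank erases almost all information on the class of $B$.

\begin{lemma}\label{lem:third}
Let $B\in\F^{r\times r}$ satisfy $\iota(B)\le s$, and let $U,V\in\F^{r\times k}$ be uniform and independent, with $k>s$. The similarity class of $B+VU^T$ is within statistical distance $2q^{s+1-k}$ of that of a uniform matrix.
\end{lemma}

\begin{proof}
Let $G$ be uniform in $\GL_r(\F)$ and put $Z=GBG^{-1}+VU^T$. For a fixed $G$, the matrices $G^{-1}V$ and $G^TU$ are uniform and independent. So the classes of $Z$ and of $B+VU^T$ have the same distribution. It is enough to bound the distance $\delta$ between $Z$ and a uniform matrix.

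Let $\chi$ be a non-trivial additive character of $\F$. The characters of $\F^{r\times r}$ are the maps $Z\mapsto\chi(\tr MZ)$. For uniform vectors $u$ and $v$,
\[
\Ex\,\chi(\tr Mvu^T)=\Prob(Mv=0)=q^{-\rank M}.
\]
Put $\varphi(M)=\Ex\,\chi(\tr MGBG^{-1})$ and $l=2s+1$. The Cauchy--Schwarz inequality and Parseval's identity, used as in~\cite{DS81}, give
\begin{equation}\label{eq:parseval}
4\delta^2\le\sum_{M\ne0}|\varphi(M)|^2q^{-2k\rank M}\le q^{l-2k}S,
\end{equation}
where $S=\sum_M|\varphi(M)|^2q^{-l\rank M}$. We show that $S\le32$.

Take further independent uniform matrices $G'\in\GL_r(\F)$, $U',V'\in\F^{r\times l}$ and $T\in\F^{r\times r}$. By orthogonality of characters,
\begin{align*}
S&=q^{r^2}\Prob\bigl(GBG^{-1}-G'BG'^{-1}=V'U'^T\bigr)\\
&=q^{r^2}\Prob\bigl(GB-BG=V'U'^T\bigr)\\
&\le4q^{r^2}\Prob\bigl(TB-BT=V'U'^T\bigr).
\end{align*}
For the second line, multiply by $G'^{-1}$ on the left and by $G$ on the right, and rename $G'^{-1}G$. The third line follows from~\eqref{eq:GL}. Now $\tr M(TB-BT)=\tr(BM-MB)T$, so a second use of orthogonality gives
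\begin{equation}\label{eq:commute}
S\le4\sum_{M:\;MB=BM}q^{-l\rank M}.
\end{equation}

We count the matrices $M$ of rank $j$ that commute with $B$. Each has $|\GL_j(\F)|$ factorizations $M=M_1M_2$ with $M_1\in\F^{r\times j}$ and $M_2\in\F^{j\times r}$. The range of $M$ is stable under $B$, so $BM_1=M_1C$ for some $C\in\F^{j\times j}$. Since $M_1$ is injective, we also have $M_2B=CM_2$. For a given $C$, the matrix $M_2$ is a homomorphism of $\F[\lambda]$-modules, and is determined by its values on $s$ generators. This leaves at most $q^{sj}$ choices. By transposition, there are at most $q^{sj}$ choices for $M_1$. The number of matrices $M$ is thus at most
\[
q^{j^2+2sj}/|\GL_j(\F)|\le4q^{2sj}.
\]
Hence~\eqref{eq:commute} gives $S\le16\sum_{j\ge0}q^{-j}\le32$. Finally, \eqref{eq:parseval} gives $\delta\le\sqrt{8/q}\;q^{s+1-k}\le2q^{s+1-k}$.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:main}]
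We have
\[
Y^TPX=Y^TP_1X+\sum_{j=1}^{k_2}(Y^Ta_j)(X^Tb_j)^T+(Y^TV)(X^TU)^T,
\]
and the terms are independent. By Lemma~\ref{lem:first}, the first term has $\iota\le\ell+1+k_2$, except with probability $q^{-\ell}$. Add the next $k_2$ terms one at a time, applying Lemma~\ref{lem:second} with $\eta=8^{-p}$ and $s=\ell+1+k_2,\dots,\ell+2$. The result has $\iota\le\ell+1$, except with further probability
\[
\sum_{s\ge\ell+2}4q^{2-s}+2nk_28^{-p}\le8q^{-\ell}+\epsilon/2 .
\]
The matrices $Y^TV$ and $X^TU$ are uniform, so Lemma~\ref{lem:third} with $s=\ell+1$ and $k=k_3$ contributes $2q^{-\ell}$. The total is at most $11q^{-\ell}+\epsilon/2<\epsilon$.
\end{proof}

This answers the question of the introduction. By Proposition~\ref{prop:limits}, the probability below is optimal up to a constant factor.

\begin{corollary}\label{cor:irr}
Take $\epsilon=1/(16n)$. Over every finite field, $P$ is applied in $O(n)$ operations and, for every non-singular $A$, the polynomial $c^{AP}$ is irreducible over $\F$ with probability at least $1/(16n)$.
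\end{corollary}

\begin{proof}
There are at least $q^n/(2n)$ monic irreducible polynomials of degree $n$. Each is the characteristic polynomial of $|\GL_n(\F)|/(q^n-1)$ matrices. By~\eqref{eq:GL}, a uniform matrix therefore succeeds with probability at least $1/(8n)$. Apply Theorem~\ref{thm:main} with $c=5$.
\end{proof}

\begin{remark}[Block methods]
For independent uniform blocks $\mathcal U$ and $\mathcal V$, the distribution of the whole sequence $(\mathcal U^TB^i\mathcal V)_{i\ge0}$ depends only on the class of $B$. Any probability estimate for this sequence that treats $B$ as a uniform matrix is therefore valid, up to $\epsilon$, for $B=AP$ with $A$ non-singular.
\end{remark}

\begin{remark}[Amount of randomness]
For a constant $\epsilon\le1/8$, the $O(n)$ random elements of Theorem~\ref{thm:main} are optimal in order. Indeed, the first unit vector is cyclic for a uniform matrix with probability more than $1/4$, and given this event the characteristic polynomial is uniform. Any $P$ that satisfies the second part of the theorem must thus take at least $q^n/2$ values.
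\end{remark}

\section{Determinant and rank without field extension}\label{sec:algo}

We need two standard facts, in a form that is uniform in $q$. The first is due to Wiedemann~\cite{Wie86}.

\begin{lemma}\label{lem:lcm}
For $T\ge6$ independent uniform pairs $u_i,v_i\in\F^n$, the least common multiple of the $f_{u_i}^{A,v_i}$ is $f^A$, except with probability at most $2^{2-T/3}$.
\end{lemma}

\begin{proof}
Let $\pi$ be an irreducible factor of $f^A$ of degree $d$, and let $Q=q^d$. The vector $(f^A/\pi)(A)v$ is uniform in a non-zero module annihilated by $\pi$, so it vanishes with probability at most $1/Q$. Otherwise its Krylov space has dimension $d$, and $u$ is orthogonal to that space with probability $1/Q$. So $f_u^{A,v}$ divides $f^A/\pi$ with probability at most $2/Q-1/Q^2\le Q^{-1/3}$. Summing over $\pi$ gives at most $\sum_{d\ge1}q^{d(1-T/3)}\le2^{2-T/3}$.
\end{proof}

Call $B\in\GL_r(\F)$ \emph{good} if $\deg f_u^{B,v}=r$ with probability at least $\beta=4^{-12}$ for uniform $u,v$. This depends only on the class of $B$. The next estimate is crude; see~\cite{NP95} for sharp results on cyclic matrices.

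\begin{lemma}\label{lem:good}
At least two thirds of the matrices in $\GL_r(\F)$ are good.
\end{lemma}

\begin{proof}
Let $B$ be uniform in $\GL_r(\F)$ and let $C\in\GL_j(\F)$, $j\le r$. If $M\in\F^{r\times j}$ has rank $j$, then $BM$ is uniform among such matrices. So the expected number of rank $j$ solutions of $BM=MC$ is $1$. The centralizer of $C$ in $\GL_j(\F)$ acts freely on these solutions. Hence a solution exists with probability at most the inverse of the order of this centralizer.

Let $\pi\ne\lambda$ be monic irreducible of degree $d$, and let $Q=q^d$. There are at most $(Q-1)/d$ such polynomials. Take for $C$ one copy, and then two copies, of the companion matrix of $\pi$. We find that $\pi$ divides $c^B$ with probability at most $1/(Q-1)$, and divides two invariant factors with probability at most $1/|\GL_2(\F_Q)|$. Consequently, with $\sigma=\sum_{\pi\mid c^B}q^{-\deg\pi}$,
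\[
\Prob(\iota(B)>1)\le\sum_{d\ge1}\frac1{dq^d(q^{2d}-1)}<\frac15,\qquad \Ex\,\sigma\le\sum_{d\ge1}\frac1{dq^d}\le\ln2 .
\]
So $B$ is cyclic and $\sigma\le6$ with probability at least $4/5-(\ln2)/6>2/3$.

For such a $B$, the Krylov matrices of $(B,v)$ and $(B^T,u)$ are both non-singular with probability $\prod_{\pi\mid c^B}(1-q^{-\deg\pi})^2$. This is at least $4^{-2\sigma}\ge\beta$, because $1-x\ge4^{-x}$ on $[0,1/2]$. The $r\times r$ Hankel matrix of the sequence is then non-singular, so $\deg f_u^{B,v}=r$.
\end{proof}

\begin{theorem}\label{thm:algo}
Over every finite field, a Las Vegas algorithm computes $\det A$ with an expected number of $O(n)$ products by $A$ and $O(n^2)$ other operations. For every constant $\delta>0$, a Monte Carlo algorithm with error probability $\delta$ computes $\rank A$ within the same bounds. Neither algorithm uses $A^T$.
\end{theorem}

\begin{proof}
Take $\epsilon=1/72$ and let $\kappa=|\GL_n(\F)|/q^{n^2}>1/4$. First let $A$ be non-singular, and apply Theorem~\ref{thm:main} to $I$ and to $A$. The matrix $P$ is non-singular with probability at least $\kappa-\epsilon$. By Lemma~\ref{lem:good}, each of $P$ and $AP$ is non-singular but not good with probability at most $\kappa/3+\epsilon$. So both are good with probability at least $\kappa/3-3\epsilon\ge1/24$.

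Compute $f_u^{AP,v}$ and $f_{u'}^{P,v'}$ for uniform $u,v,u',v'$. With probability at least $\beta^2/24$, both have degree $n$ and the second has a non-zero constant term. Whenever these conditions hold, for any $A$ and $P$, the two generators are the characteristic polynomials and
\begin{equation}\label{eq:det}
\det A=f_u^{AP,v}(0)\big/f_{u'}^{P,v'}(0).
\end{equation}

If $A$ is singular, then $(f^A/\lambda)(A)v$ is a non-zero kernel vector for at least half of the vectors $v$. By Lemma~\ref{lem:lcm} we find such a vector with constant probability, and one product checks it. The algorithm alternates the two attempts until one succeeds.

For the rank $r\ge1$, note that $u^T(AP)^iAv=(X^Tu)^T(Y^TPX)^i(Y^Tv)$. The generator of this sequence always has degree at most $r$. The matrix $Y^TPX$ is good with probability at least $1/6-\epsilon$, so the degree is $r$ with probability at least $\beta(1/6-\epsilon)$. Return the largest degree found in a constant number of trials. This is also correct for $A=0$.
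\end{proof}

\section{Certificates over small fields}\label{sec:cert}

The preconditioner keeps Peggy's commitment in $\F$, but Victor's challenge must still come from a large set. Let $L$ be an extension of $\F$ of degree $e=\lceil2\log_qn\rceil$, so that $|L|\ge n^2$. Peggy can supply a defining polynomial, which Victor tests in $(\log n)^{O(1)}$ operations.

In~\cite{DKTV16}, the response to a challenge $\theta\in L$ is the solution of $(\theta I-B)x=v$, which takes $en$ elements of $\F$. We shorten it as follows. Let $\pi\in\F[\lambda]$ be the minimal polynomial of $\theta$, and put $g_\theta=\pi/(\theta-\lambda)\in L[\lambda]$. Then
\begin{equation}\label{eq:short}
\pi(B)z=v\quad\Longrightarrow\quad(\theta I-B)\,g_\theta(B)z=v ,
\end{equation}
so a single vector $z\in\F^n$ determines the response. Victor cannot afford the $e$ products that define $g_\theta(B)z$, and he delegates them.

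Let $m=\lceil\sqrt{n+1}\,\rceil$, and pad vectors and matrices with zeros to dimension $m^2$.

\begin{lemma}\label{lem:tensor}
Given $a,b\in L^m$, each of the following costs $O(n)$ operations in $\F$: computing $(a\otimes b)^Tx$ for $x\in\F^{m^2}$, and applying an $\F$-linear form $\phi:L\to\F$ to all entries of $a\otimes b$. In particular, a polynomial of $\F[\lambda]$ of degree at most $n$ is evaluated at a point of $L$ in $O(n)$ operations.
\end{lemma}

\begin{proof}
Let the rows of $W\in\F^{m\times e}$ be the coordinates of the $a_i$ in a basis $\omega_1,\dots,\omega_e$ of $L$. For each $j$, the sum $\sum_ia_ix_{ij}$ is given by a product by $W^T$. The vector $(\phi(a_ib_j))_i$ is the product of $W$ by $(\phi(\omega_kb_j))_k$. By Lemma~\ref{lem:table}, each product costs $O(m)$. The remaining work is $me^{O(1)}$. For evaluation at $\theta$, take $a_i=\theta^i$ and $b_j=\theta^{mj}$, $0\le i,j<m$.
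\end{proof}

The next protocol uses the sum-check of~\cite{LFKN92} in the manner of~\cite{GKR08,Tha13}. Its last step is the random linear combination from the remark on small fields in~\cite{DKTV16}.

\begin{lemma}\label{lem:krylov}
Let $\delta>0$ be a constant. Let a black box $B\in\F^{n\times n}$, vectors $u,v,z\in\F^n$, an element $\gamma\in L$ and $g\in L[\lambda]$ of degree at most $e$ be public. Each of the claims $g(B)z=v$ and $u^Tg(B)z=\gamma$ has a protocol with $O(e)$ rounds that always accepts a true claim from an honest Prover, and accepts a false one with probability at most $\delta+o(1)$. Victor uses $O(1)$ products by $B$ and $O(n)$ operations. The communication is $n^{1/2+o(1)}$. Peggy uses $n^{1/2+o(1)}$ products and $n^{3/2+o(1)}$ operations.
\end{lemma}

\begin{proof}
Index the coordinates by $\Omega^2$, where $\Omega\subseteq L$ has $m$ elements. For $\xi\in L^2$, let $\Lambda(\xi)$ be the vector of values at $\xi$ of the Lagrange basis of this grid, and put $\tilde x(\xi)=\Lambda(\xi)^Tx$. The vector $\Lambda(\xi)$ has the form $a\otimes b$, with factors that fast polynomial arithmetic gives in $m^{1+o(1)}$ operations. By Lemma~\ref{lem:tensor}, Victor can compute $\tilde x(\xi)$ in linear time for any vector $x$ over $\F$ that he holds.

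\emph{Sum-check.} To support a claimed value of $y^Tx=\sum_{\xi\in\Omega^2}\tilde y(\xi)\tilde x(\xi)$, Peggy sends $p_1(\lambda)=\sum_{\omega\in\Omega}(\tilde y\tilde x)(\lambda,\omega)$. Victor compares its sum over $\Omega$ with the claim and sends a random $\xi'\in L$. She sends $p_2(\lambda)=(\tilde y\tilde x)(\xi',\lambda)$. He compares its sum over $\Omega$ with $p_1(\xi')$ and sends a random $\xi''\in L$. She then claims values for $\tilde y(\xi)$ and $\tilde x(\xi)$ at $\xi=(\xi',\xi'')$, whose product must be $p_2(\xi'')$. Both polynomials have degree less than $2m$. So a false claim leads to a rejection or to a new false claim, except with probability $4m/|L|$.

\emph{The protocol.} Write $g=\sum_jg_j\lambda^j$. Let $x_{e+1}=0$ and $x_j=Bx_{j+1}+g_jz$, so that $x_0=g(B)z$.
\begin{enumerate}
\item For the claim $x_0=v$, Victor draws $\xi_0\in L^2$ and takes $\tilde v(\xi_0)$ as the claimed value of $\tilde x_0(\xi_0)$. For the claim $u^Tx_0=\gamma$, a sum-check gives claims on $\tilde u(\xi_0)$ and $\tilde x_0(\xi_0)$, and he checks the first himself.
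\item For $j=0,\dots,e$, Peggy claims a value for $\tilde z(\xi_j)$. Together with the claim on $\tilde x_j(\xi_j)$, this is a claim on $(B^T\Lambda(\xi_j))^Tx_{j+1}$. A sum-check turns it into claims on $\tilde x_{j+1}(\xi_{j+1})$ and $\Phi(\xi_j,\xi_{j+1})$, where $\Phi(\xi,\zeta)=\Lambda(\xi)^TB\Lambda(\zeta)$. At the end, Victor checks that the value claimed for $\tilde x_{e+1}(\xi_{e+1})$ is $0$.
\item The remaining claims concern $\tilde z(\xi)$ and $\Phi(\xi,\zeta)$ at $e+1$ points $(\xi,\zeta)\in L^4$. Interpolate a curve of degree at most $e$ through these points. Peggy sends the restrictions of both polynomials to the curve, of degree less than $4me$. Victor compares them with the claims and draws a random parameter in $L$. This leaves claims at one point $(\xi,\zeta)$, and he checks $\tilde z(\xi)$ himself.
\item Write $\Lambda(\zeta)=\sum_k\omega_ky_k$, with vectors $y_k$ over $\F$. Peggy sends the $e$ values $\beta_k=\Lambda(\xi)^TBy_k$, and Victor compares $\sum_k\omega_k\beta_k$ with the claim on $\Phi(\xi,\zeta)$. He draws $t\in\F^e$, forms $y=\sum_kt_ky_k$, and checks that $\Lambda(\xi)^TBy=\sum_kt_k\beta_k$. He performs this last test $\lceil\log_2(1/\delta)\rceil$ times.
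\end{enumerate}

\emph{Soundness.} If the initial claim is false, then Victor rejects or a false claim reaches Step~4, except with probability $O(me/|L|)=o(1)$. If a false claim passes the first comparison of Step~4, some $\beta_k$ is wrong. Each test then passes with probability at most $1/q$.

\emph{Complexity.} Each test of Step~4 takes one product by $B$ over $\F$ and two uses of Lemma~\ref{lem:tensor}. Victor uses that lemma twice more, and the rest of his work is $n^{1/2+o(1)}$, as is the communication. Peggy interpolates her polynomials from $O(me)$ values. Each value needs $O(n)$ operations in $L$ and at most one product of $B$ by a vector over $L$, that is, $e$ products over $\F$. For instance, in Step~2,
\[
p_1(\alpha)=\Lambda(\xi_j)^TB\sum_{\omega\in\Omega}\tilde x_{j+1}(\alpha,\omega)\Lambda(\alpha,\omega). \qedhere
\]
\end{proof}

Figure~\ref{fig:gen} gives the generator certificate of~\cite{DKTV16} with the shortened response.

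\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|r@{\;}l@{}c@{\;}l|}
\hline
&\emph{Prover}&\emph{Communication}&\emph{Verifier}\\
\hline
1.&$H=f_u^{B,v}$, and $h$ with&&Checks that $H$ is monic\\
&$h/H=u^T(\lambda I-B)^{-1}v$;&$\xrightarrow{\;H,h,\phi,\psi\in\F[\lambda]\;}$&and all degrees are $\le n$.\\
&$\phi H+\psi h=1$.&&\\
2.&&$\xleftarrow{\qquad\theta\qquad}$&Random $\theta\in L$.\\
3.&$z\in\F^n$ with $\pi(B)z=v$;&$\xrightarrow{\quad\;z,\,\gamma\quad\;}$&$(\phi H+\psi h)(\theta)\checks1$,\\
&$\gamma=u^Tg_\theta(B)z$.&&$\gamma H(\theta)\checks h(\theta)$.\\
4.&&Lemma~\ref{lem:krylov}&$\pi(B)z\checks v$,\\
&&&$u^Tg_\theta(B)z\checks\gamma$.\\
5.&&&Returns $H$.\\
\hline
\end{tabular}
\caption{Certificate for $f_u^{B,v}$ over any finite field}\label{fig:gen}
\end{figure}

\begin{theorem}\label{thm:cert}
Let $\delta>0$ be a constant. Over every finite field $\F_q$, each of $f_u^{A,v}$, $f^A$ and $\det A$ has an interactive certificate with error $\delta$ and $O(1+\log_qn)$ rounds. It exchanges $O(n)$ elements of $\F_q$ and is verified with $O(1)$ products by $A$ and $O(n)$ operations in $\F_q$. The Prover uses an expected number of $O(n)$ products and $O(n^2)$ operations.
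\end{theorem}

\begin{proof}
For bounded $n$, Victor computes the result himself, so we may neglect errors $o(1)$. Lemma~\ref{lem:krylov} is used a constant number of times, each with a sufficiently small constant error.

\emph{The generator.} Use Figure~\ref{fig:gen}. By Lemmas~\ref{lem:tensor} and~\ref{lem:krylov}, Victor's cost and the communication are as stated. Peggy obtains her first message by the Berlekamp--Massey and Euclidean algorithms. She repeats Lemma~\ref{lem:lcm} until she has a divisor $f$ of $f^B$ with $f(B)v=0$. Except with probability $n/|L|$, we have $f(\theta)\ne0$. She then computes $z=(\pi^{-1}\bmod f)(B)v$, and by~\eqref{eq:short} all checks pass.

For soundness we follow~\cite{DKTV16}. Suppose that $H\ne f_u^{B,v}$. If $\phi H+\psi h\ne1$, the first check of Step~3 fails for all but $2n$ values of $\theta$. Otherwise $h/H$ is reduced. It then differs from $u^T(\lambda I-B)^{-1}v$, whose reduced denominator is $f_u^{B,v}$. For all but $3n$ values of $\theta$, the matrix $\theta I-B$ is therefore non-singular and $H(\theta)\,u^T(\theta I-B)^{-1}v\ne h(\theta)$. If Step~3 passes for such a $\theta$, then by~\eqref{eq:short} one of the claims of Step~4 is false, and Lemma~\ref{lem:krylov} applies.

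\emph{The minimal polynomial.} Victor draws a constant number $T$ of pairs $u_i,v_i$, and each generator $f_i=f_{u_i}^{A,v_i}$ is certified. With $F_0=1$, Peggy sends monic polynomials $F_i$ and polynomials $a_i,b_i,\phi_i,\psi_i$, all of degree at most $n$, such that
\[
F_i=a_iF_{i-1}=b_if_i,\qquad\phi_ia_i+\psi_ib_i=1 .
\]
These identities state that $F_i=\operatorname{lcm}(F_{i-1},f_i)$. Victor tests them at a new random point of $L$ and returns $F_T$. Lemma~\ref{lem:lcm} bounds the probability that this least common multiple is not $f^A$.

\emph{The determinant.} Peggy runs the algorithm of Theorem~\ref{thm:algo}. If $A$ is singular, she sends a non-zero kernel vector, which Victor checks. Otherwise she sends the $P,u,v,u',v'$ of her successful trial. As $\epsilon$ is constant, this takes $O(n)$ elements, and Victor applies $P$ in $O(n)$ operations directly from its description. The two generators in~\eqref{eq:det} are then certified. Victor checks that both have degree $n$ and that the denominator is non-zero, and returns the quotient. This is sound whatever $P$ she sends.
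\end{proof}

Table~\ref{tab:recap} summarizes the determinant certificates over a fixed field. Two features of~\cite{DKTV16} are not retained there: the constant number of rounds, and the use of only $O(\log n)$ random bits for preconditioning. We do not know whether an explicit construction can have them together with our bounds.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|c|}
\hline
&Extension~\cite{DKTV16}&Elimination~\cite{DKLP20}&Theorem~\ref{thm:cert}\\
\hline
Verifier&$O(\mu(A))+n^{1+o(1)}$&$O(\mu(A)+n)$&$O(\mu(A)+n)$\\
Communication&$O(n\log n)$&$O(n)$&$O(n)$\\
Rounds&$O(1)$&$O(n)$&$O(\log n)$\\
Prover&$O(n\mu(A)\log n)+n^{2+o(1)}$&$PLUQ$ factorization&$O(n\mu(A)+n^2)$\\
\hline
\end{tabular}
\caption{Certificates for the determinant over a fixed finite field, with constant error. Costs are counted in that field.}\label{tab:recap}
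\end{table}

\end{document}
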